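# THE EXACT PRICE OF HETEROGENEITY IN REGRESSION ONTO A POISSON POINT PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Poisson point process on $[0,1]^d$. Suppose that the regression function of $Y$ on $X$ is a mixture of $m$ products $\prod_{x\in X}g(x)$, where the unknown functions $g$ lie in a Sobolev ball of order $s$. We find the exact asymptotic minimax risk for every $m$, including the case $m=\infty$ of an arbitrary mixing distribution. It is Pinsker's risk for one function of $d$ variables, multiplied by a finite factor $\kappa_m$. This factor has a phase transition. If $s\le d/2$, then $\kappa_m=1$ for all $m$, so that an arbitrary mixture is asymptotically no harder to estimate than a single product. If $s>d/2$, then $\kappa_2>1$; we compute $\kappa_2$ in closed form, and we find the order of $\ln\kappa_\infty$ for large Sobolev balls.

**Mathematics Subject Classification.** 62G08, 62C20, 60G55.

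**Keywords and phrases.** Regression estimation, Poisson point process, mixture model, Pinsker constant, singular values.

## 1. Introduction

### 1.1. Regression onto a point process

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $Y$ is real and $X$ is a Poisson point process with mean measure $\mu$ on a bounded subset of $\mathbb R^d$. We wish to estimate $r(X)=\mathbb E(Y|X)$. Since $X$ may have any number of points, the covariate is infinite-dimensional.

Cadre and Truquet [3] approached this problem through the Wiener–Itô expansion
$$r(X)=\mathbb EY+\sum_{k\ge1}\frac1{k!}I_k(f_k).$$
For bounded $Y$ and Lipschitz kernels $f_k$, their estimator has mean squared error at most $\exp(-c\sqrt{\ln n\,\ln\ln n})$. They showed that this is its exact logarithmic order when $\inf_k\|f_k\|_{\mathbb L^2(\mu^{\otimes k})}>0$. Minimax rates were later obtained for expansions with finitely many terms, by Cadre, Klutchnikoff and Massiot [2] and, for a Brownian covariate, by Bertin and Klutchnikoff [1].

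### 1.2. Products and their mixtures

The one example given in [3] is $f_k=\theta^{\otimes k}$. Up to an affine transformation, the regression function is then the product
$$\Phi_g(X)=\prod_{x\in X}g(x),\qquad g=1+\theta,$$
and boundedness of $Y$ forces $|g|\le1$. If $X$ records the exposures of a subject, and an exposure at $x$ is harmless with probability $g(x)$, then $\Phi_g(X)$ is the probability that the subject is unaffected.

In a heterogeneous population, each subject has an unobserved function $g$ of their own, drawn independently of $X$ from an unknown law $\nu$. Then
$$r=\int\Phi_g\,\nu(\mathrm dg),\qquad f_k=\int e^{\int(g-1)\mathrm d\mu}\,(g-1)^{\otimes k}\,\nu(\mathrm dg).\tag{1.1}$$
The expansion is in general infinite, and $r$ is no longer described by finitely many functions of $d$ variables. We ask: *how much accuracy is lost because the population is heterogeneous?*

Let $R_n(m)$ be the minimax risk when $\nu$ has at most $m$ atoms in a Sobolev ball of order $s$, with $m=\infty$ standing for an arbitrary $\nu$ on that ball. For a homogeneous process and Gaussian errors, we obtain the exact equivalent of $R_n(m)$. It has order $n^{-2s/(2s+d)}$ for every $m\le\infty$, and
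$$\lim_{n\to\infty}\frac{R_n(\infty)}{R_n(1)}\quad\text{equals }1\text{ if }s\le d/2,\quad\text{and lies in }(1,\infty)\text{ if }s>d/2.$$

The closest general results concern the entropy of convex hulls. The theorem of Carl, Kyrezi and Pajor [4] gives the order of $R_n(\infty)$ when $s<d/2$, but not the constant. When $s\ge d/2$, the general bounds of [4] and Gao [6] give only $n^{-1/2}$, up to logarithmic factors. Exact constants go back to Pinsker [16] for ellipsoids, and Matsuda [13] treated vector-valued ellipsoids. Our classes are not ellipsoids. To our knowledge, neither the constant nor its transition has been considered before.

Several of our tools are borrowed. Nuclear norm estimation is analysed in [10] and applied to unfolded covariance functions in [17]. Unfolding a tensor into a nearly square matrix comes from [14]. The use of a pilot estimate to obtain sharp constants under random design is classical (see [5]), and our last step is Nemirovski's linear aggregation [15].

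Section 2 describes the model, the estimator and the results. The proofs occupy Sections 3 and 4.

## 2. Regression estimate

### 2.1. Model and heuristic

*Notation.* We view $\mathbb X=[0,1]^d$ as a torus. Let $e_1=1,e_2,\dots$ be its real trigonometric basis, so that $|e_j|\le\sqrt2$. If $\ell_j\in\mathbb Z^d$ is the frequency of $e_j$, put $a_j=(2\pi|\ell_j|)^s$, and order the basis so that $(a_j)$ is nondecreasing. Throughout,
$$p=\frac d{2s+d},\qquad q=\frac d{2s}=\frac p{1-p}.$$
Let $c_d$ be the volume of the unit ball of $\mathbb R^d$ divided by $(2\pi)^d$. Counting lattice points gives
$$\#\{j:a_j\le x\}\sim c_d\,x^{2q}\qquad(x\to\infty).\tag{2.1}$$
Write $g_j=\int ge_j$ and $|g|_s^2=\sum_ja_j^2g_j^2$. For $s,L>0$, let
$$\mathscr G=\{g:\mathbb X\to[-1,1]\ :\ |g|_s\le L\}.$$

Let $P$ be the law of the Poisson process with constant intensity $\lambda>0$ on $\mathbb X$. The norm and inner product of $\mathbb L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ is the Lebesgue $\mathbb L^2$ norm on any $\mathbb X^k$. The restriction of $F\in\mathbb L^2(P)$ to configurations of $k$ points is a symmetric function $F_k$ on $\mathbb X^k$, and
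$$\|F\|^2=\sum_{k\ge0}\pi_k\|F_k\|_2^2,\qquad\pi_k=e^{-\lambda}\lambda^k/k!.$$
Since $(\Phi_g)_k=g^{\otimes k}$, we have for bounded $g$ and $h$
$$\langle\Phi_g,\Phi_h\rangle=\exp\Big(\lambda\int(gh-1)\Big).\tag{2.2}$$

The singular values of an operator $M$ are $\gamma_1(M)\ge\gamma_2(M)\ge\cdots$, and $\|M\|_{S_t}=(\sum_i\gamma_i(M)^t)^{1/t}$ for $t>0$. We write $z\otimes F$ for the operator $\psi\mapsto\langle F,\psi\rangle z$, and $\Pi_V$ for the orthogonal projection onto $V$.

*The model.* For finite $m$, let $\mathscr M_m$ be the set of convex combinations of at most $m$ products $\Phi_g$, $g\in\mathscr G$. Let $\mathscr M_\infty$ be the closure of $\bigcup_m\mathscr M_m$ in $\mathbb L^2(P)$. It contains every mixture (1.1) with $\nu$ carried by $\mathscr G$.

*Heuristic.* At the frequencies which determine the risk, it turns out that only one point of a configuration needs to be resolved finely. The relevant coefficients of $r$ therefore form a matrix. Its rows are indexed by a high frequency for that point, and its columns by slowly varying functions of the other points. Each singular value $\gamma_i$ of the suitably normalized matrix gives a separate Pinsker problem, with risk proportional to $\gamma_i^{2p}$. The sum $\sum_i\gamma_i^{2p}$ is a convex function of the matrix exactly when $2p\ge1$, that is, when $s\le d/2$. In that case, mixing cannot increase its maximum.

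This suggests the following definition. An *$m$-system* is a finite family $(w_u,g_u,z_u)_u$ with at most $m$ members, where $(w_u)$ is a probability vector, $g_u\in\mathscr G$, $z_u\in\ell^2$ and
$$|g_u|_s^2+L^2|z_u|^2\le L^2.$$
The vector $z_u$ represents the part of the Sobolev energy that is spent at high frequencies. We set
$$\kappa_m=\sup\Big\{\|M\|_{S_{2p}}^{2p}\ :\ M=\sum_uw_u\,z_u\otimes\Phi_{g_u},\ \ (w_u,g_u,z_u)_u\text{ an }m\text{-system}\Big\}.\tag{2.3}$$
In particular, $\kappa_m$ is nondecreasing in $m$, with limit $\kappa_\infty$.

### 2.2. Construction of the estimator

*Block estimate.* For $l\in\mathbb N=\{0,1,\dots\}$, let $D_l=\{2^l,\dots,2^{l+1}-1\}$. By (2.1), there is $C_0\ge1$ such that
$$\Big(\sum_{j\in D_l}g_j^2\Big)^{1/2}\le C_0\,2^{-ls/d}\qquad(g\in\mathscr G,\ l\in\mathbb N).$$
A *block of order $k$* is an element $b\in\mathbb N^k$. It stands for the functions $e_{j_1}\otimes\dots\otimes e_{j_k}$ with $j_l\in D_{b_l}$ for all $l$. Put
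$$N_b=2^{b_1+\dots+b_k},\qquad b^*=b_1+\dots+b_k-\max_lb_l.$$

Rank the $k$ positions by decreasing $b_l$. Use the indices in positions of odd rank as a row index, and the others as a column index. The $N_b$ functions of the block then form a matrix $\xi_b\zeta_b^\top$, where the vectors $\xi_b$ and $\zeta_b$ depend on disjoint sets of variables. Comparing consecutive ranks shows that the number $N_b'$ of columns satisfies
$$2^{b^*/2}\le N_b'\le N_b^{1/2}.\tag{2.4}$$

Let $M_b=\int r_k\,\xi_b\zeta_b^\top$ be the matrix of coefficients of $r_k$ in the block. For $r=\Phi_g$, it has rank at most one. By convexity and continuity,
$$\|M_b\|_{S_1}\le\tau_b:=C_0^k\,N_b^{-s/d}\qquad\text{for all }r\in\mathscr M_\infty.\tag{2.5}$$
List the points of each $X_i$ in a uniformly random order, and set
$$\bar M_b=\frac1{n\pi_k}\sum_{i:\,X_i(\mathbb X)=k}Y_i\,(\xi_b\zeta_b^\top)(X_i).$$
If $N_b\le n\pi_k$, let $\tilde M_b$ be the Euclidean projection of $\bar M_b$ onto $\{\|\cdot\|_{S_1}\le\tau_b\}$. Otherwise, let $\tilde M_b=0$. The *block estimate* $\tilde r$ is defined by $\tilde r_0=1$ and, for $k\ge1$, by taking for $\tilde r_k$ the symmetrization of the function with coefficients $(\tilde M_b)_{b\in\mathbb N^k}$.

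*Shrinkage.* For a bounded $\psi$ and a configuration $\eta$, let
$$A_j\psi(\eta)=\lambda^{-1/2}\sum_{x\in\eta}e_j(x)\,\psi(\eta-\delta_x).$$
Let $E_J$ be the span of $e_1,\dots,e_{J-1}$, and let $\mathscr H_J$ be the space of $\psi\in\mathbb L^2(P)$ with $\psi_k\in E_J^{\otimes k}$ for all $k\ge1$. Fix positive integers $K$ and $\beta\le\beta'$, put $J=2^\beta$ and $J'=2^{\beta'}$, and define
$$V=\{\psi\in\mathscr H_J:\psi_k=0\text{ for }k\ge K\},\qquad W=\overline{\operatorname{span}}\{A_j\psi:j\ge J',\ \psi\in V\}.$$
The space $V$ is finite-dimensional and consists of bounded functions.

Split the sample into three parts, of sizes $n_1=n_3=\lfloor n/\ln n\rfloor$ and $n_2=n-2n_1$. Let $\tilde r^{(1)}$ and $\tilde r^{(2)}$ be the block estimates from the first two parts, and put
$$\hat c_j(\psi)=\langle\tilde r^{(1)},A_j\psi\rangle+\frac1{n_2}\sum_{i\in\text{part }2}\big(Y_i-\tilde r^{(1)}(X_i)\big)A_j\psi(X_i).$$
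With $\sigma^2$ the noise variance and $v=\sigma^2/n$, define Pinsker's cut-off
$$\Lambda(Q)=\Big(\frac{(2q+1)\,Q}{p\,c_d\,v}\Big)^{1/(2q+2)},\qquad Q>0.$$
For a positive definite operator $T$ on $V$, with eigenvalues $Q_i$ and orthonormal eigenvectors $\psi_i$, set
$$\hat r_T=(I-\Pi_W)\tilde r^{(2)}+\sum_i\sum_{j\ge J'}\Big(1-\frac{a_j}{\Lambda(Q_i)}\Big)_+\hat c_j(\psi_i)\,A_j\psi_i.$$

*Regression estimate.* Fix a finite set $\mathscr T$ of such operators. Let $(\phi_l)$ be an orthonormal basis of the span of $\{\hat r_T:T\in\mathscr T\}$. The final estimator is
$$\hat r=\sum_l\Big(\frac1{n_3}\sum_{i\in\text{part }3}Y_i\,\phi_l(X_i)\Big)\phi_l.\tag{2.6}$$
The random orderings can be removed by averaging over them, which does not increase the risk.

### 2.3. Results

We use the following assumptions.

**H1.** The law of $X$ is $P$.

**H2.** Given $X$, the variable $Y$ is Gaussian with mean $r(X)$ and variance $\sigma^2>0$.

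The numbers $s,L,\lambda,\sigma$ are fixed and known. The minimax risk is
$$R_n(m)=\inf_{\check r}\sup_{r\in\mathscr M_m}\mathbb E\|\check r-r\|^2,$$
where the infimum is over all estimators. Pinsker's constant is $C_*=p^{-p}\big(c_d/(2q+1)\big)^{1-p}$.

**Theorem 2.1.** *Assume H1 and H2. For every $s>0$ and $m\in\{1,2,\dots,\infty\}$, the number $\kappa_m$ is finite and, as $n\to\infty$,*
$$R_n(m)\sim\kappa_m\,C_*\,(\lambda L^2)^{d/(2s+d)}\Big(\frac{\sigma^2}n\Big)^{2s/(2s+d)}.$$

The estimator (2.6) comes arbitrarily close to this constant, with tuning parameters that do not depend on $m$. The next theorem describes $\kappa_m$. Since $\kappa_1=1$, this factor is exactly the price of heterogeneity.

**Theorem 2.2.** *We always have $\kappa_1=1$. Moreover:*

(i) *If $s\le d/2$, then $\kappa_m=1$ for every $m\le\infty$.*

(ii) *If $s>d/2$, then $\kappa_m\le m^{(2s-d)/(2s+d)}$ and*
$$\kappa_2=\left[\Big(\frac{1+e^{-2\lambda}}2\Big)^{d/(2s)}+\Big(\frac{1-e^{-2\lambda}}2\Big)^{d/(2s)}\right]^{2s/(2s+d)}>1.$$

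(iii) *If $s>d/2$, there are $c,C>0$, depending only on $s,d,\lambda$, such that for all large $L$,*
$$c\,L^{\frac ds\left(1-\frac d{2s}\right)}\le\ln\kappa_\infty\le C\,L^{\frac ds\left(1-\frac d{2s}\right)}.$$

With one derivative, heterogeneity is therefore asymptotically free for spatial point patterns ($d\ge2$), but not for event times ($d=1$). Above the threshold, the price stays bounded as the number of components grows, although it grows faster than any power of $L$.

The threshold does not come from allowing negative values of $g$. Theorem 2.1 and the dichotomy at $s=d/2$ also hold for functions with values in $[0,1]$; see Remark 3.2.

We prove the exact constant only under H1 and H2. The rate holds for an unknown intensity and a bounded response, as in [3].

**Corollary 2.3.** *Let $X$ be a Poisson process on $\mathbb X$ with an unknown measurable intensity $0\le\varphi\le\lambda$. Suppose that $|Y|\le B$ and $r=\alpha_0+\alpha_1r'$, with $|\alpha_0|,|\alpha_1|\le B$ and $r'\in\mathscr M_\infty$. There are an estimator $\check r$ and a constant $C$, depending only on $s,d,L,\lambda,B$, such that*
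$$\mathbb E\big(\check r(X)-r(X)\big)^2\le C\,n^{-2s/(2s+d)}.$$

This includes binary responses. A compact domain can be placed inside the torus, and a Lipschitz function on it extends to a periodic one. Hence the example of [3], and all its uniformly Lipschitz mixtures (1.1), can be estimated at the rate $n^{-2/(2+d)}$. This is so even when $\inf_k\|f_k\|_{\mathbb L^2(\mu^{\otimes k})}>0$.

## 3. Proofs of Theorems 2.1 and 2.2

Below, $c$ and $C$ are positive constants which may vary between occurrences. They never depend on $n$, $k$, $b$ or $r$. The following lemma is proved at the end of the section. For a block $b$ of order $k$, write
$$\rho_b=\pi_k\,\mathbb E\|\tilde M_b-M_b\|_{S_2}^2.$$

**Lemma 3.1.** *Assume H1 and H2. For all $r\in\mathscr M_\infty$, $n,k\ge1$ and $\beta\ge0$,*
$$\sum_{b\in\mathbb N^k:\ b^*\ge\beta}\rho_b\le C^k\pi_k^p\,2^{-c\beta}\,n^{p-1},$$
*where $c$ and $C$ do not depend on $\beta$. For each fixed block, $\rho_b=O(1/n)$ uniformly in $r$.*

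Symmetrization is a contraction, and $\sum_kC^k\pi_k^p<\infty$. The case $\beta=0$ therefore gives
$$\sup_{r\in\mathscr M_\infty}\mathbb E\|\tilde r-r\|^2\le C_1n^{p-1}\qquad(n\ge1)\tag{3.1}$$
for some constant $C_1$.

**Proof of Theorem 2.1: lower bound.** Fix an $m$-system whose operator $M$ is nonzero. We show that
$$\liminf_{n\to\infty}v^{p-1}R_n(m)\ge C_*(\lambda L^2)^p\,\|M\|_{S_{2p}}^{2p}.\tag{3.2}$$
Together with (3.1), this also proves that $\kappa_m<\infty$.

*Step 1: preparation.* Fejér means preserve pointwise bounds, and their multipliers lie in $[0,1]$. Replace $g_u$ by $(1-\delta)h_u+\delta/2$, where $h_u$ is a Fejér mean of $g_u$ of high order, and replace $z_u$ by $(1-\delta)z_u$. The rank of $M$ is at most the size of the system. By (2.2), the change in $\|M\|_{S_{2p}}$ can thus be made arbitrarily small. So we may assume that, for some $J\ge2$ and all $u$,
$$g_u\in E_J,\qquad\|g_u\|_\infty<1,\qquad|g_u|_s^2+L^2|z_u|^2<L^2.\tag{3.3}$$

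Write the singular value decomposition as $M=\sum_i\gamma_i\,y_i\otimes\psi_i$ with $\gamma_i>0$, and let $z_{ui}$ be the coordinate of $z_u$ along $y_i$. Then
$$\sum_iz_{ui}^2\le|z_u|^2,\qquad\sum_uw_uz_{ui}\Phi_{g_u}=\gamma_i\psi_i.\tag{3.4}$$
In particular, the $\psi_i$ are bounded orthonormal elements of $\mathscr H_J$.

*Step 2: the prior.* Put $Q_i=\lambda L^2\gamma_i^2$ and $\Lambda_i=\Lambda(Q_i)$. For $j\ge J$ with $a_j<\Lambda_i$, let the $t_{ij}$ be independent centred Gaussian variables with variances
$$v_{ij}=\frac v{\lambda\gamma_i^2}\Big(\frac{\Lambda_i}{a_j}-1\Big).$$
Set $t_{ij}=v_{ij}=0$ for all other pairs. Define
$$f_u=\sum_{i,j}z_{ui}t_{ij}e_j,\qquad r^t=\sum_uw_u\Phi_{g_u+f_u}.$$
Note that $f_u\perp E_J$ and $\|f_u\|_2\le|t|$.

By Lemma 4.3 and the definition of $\Lambda$,
$$\sum_ja_j^2v_{ij}\to L^2,\qquad\max_ja_j^2v_{ij}=O(n^{-p}).\tag{3.5}$$
Separating $a_j\le x$ from $a_j>x$ gives $\sum_jv_{ij}\le C(x^{2q}n^{-p}+x^{-2})$ for $x\ge1$. Taking for $x$ a small power of $n$, we get
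$$\mathbb E|t|^2=O(n^{-c}).\tag{3.6}$$

Let $\Omega$ be the event that $g_u+f_u\in\mathscr G$ for every $u$. On this event, $r^t\in\mathscr M_m$. We claim that $\mathbb P(\Omega^c)$ decays faster than any power of $n$.

First, $|g_u+f_u|_s^2=|g_u|_s^2+|f_u|_s^2$. The last term is a sum of squares of independent centred Gaussian variables. By (3.5), their variances are $O(n^{-p})$ and have a sum tending to $L^2\sum_iz_{ui}^2$. By (3.3), (3.4) and the chi-square deviation inequality [12, Lemma 1],
$$\mathbb P\big(|g_u+f_u|_s>L\big)\le e^{-cn^p}\qquad\text{for large }n.$$

Second, for each integer $l\ge1$, the trigonometric polynomial $f_u^l$ has $O(n^p)$ frequencies. The Cauchy–Schwarz inequality gives $\|f_u\|_\infty^{2l}\le O(n^p)\int f_u^{2l}$. Each $f_u(x)$ is centred Gaussian with variance $O(n^{-c})$, so $\mathbb E\|f_u\|_\infty^{2l}=O(n^{p-cl})$. As $l$ is arbitrary, Markov's inequality and (3.3) prove the claim.

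*Step 3: coefficients and information.* Since $f_u\perp E_J$, (2.2) and (3.4) give $\langle\Phi_{g_u+f_u},\psi_i\rangle=\langle\Phi_{g_u},\psi_i\rangle$. By Lemma 4.1(i) and (3.4), for $j\ge J$,
$$\langle r^t,A_j\psi_i\rangle=\sqrt\lambda\sum_{i'}t_{i'j}\Big\langle\sum_uw_uz_{ui'}\Phi_{g_u},\psi_i\Big\rangle=\sqrt\lambda\,\gamma_i\,t_{ij}.\tag{3.7}$$

The map $t\mapsto r^t$ is smooth with values in $\mathbb L^2(P)$. The Fisher information of the sample for $t_{ij}$ is $\|\partial_{ij}r^t\|^2/v$. Differentiating (2.2) once in each argument, we find
$$\|\partial_{ij}r^t\|^2=\sum_{u,u'}w_uw_{u'}z_{ui}z_{u'i}\,\langle\Phi_{g_u},\Phi_{g_{u'}}\rangle\,\big(\lambda+\lambda^2(f_u)_j(f_{u'})_j\big)\,e^{\lambda\int f_uf_{u'}}.$$
At $t=0$ this equals $\lambda\gamma_i^2$. In general it differs from that value by at most $C|t|^2e^{\lambda|t|^2}$. Since $t$ is Gaussian, (3.6) yields, uniformly in $(i,j)$,
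$$\mathbb E\|\partial_{ij}r^t\|^2=(1+o(1))\,\lambda\gamma_i^2.$$

*Step 4: the Bayes risk.* The van Trees inequality [7] bounds the Bayes quadratic risk for a coordinate from below by the reciprocal of the mean Fisher information plus the information of the prior. Here the latter is $1/v_{ij}$. The functions $A_j\psi_i$, $j\ge J$, are orthonormal by Lemma 4.1(ii). Hence Bessel's inequality and (3.7) give, for any estimator $\check r$,
$$\mathbb E\|\check r-r^t\|^2\ge\sum_{i,j:\,v_{ij}>0}\frac{\lambda\gamma_i^2}{(1+o(1))\lambda\gamma_i^2/v+1/v_{ij}}=(1+o(1))\,v\sum_i\sum_{j\ge J}\Big(1-\frac{a_j}{\Lambda_i}\Big)_+.$$
By Lemma 4.3, the right side is equivalent to $C_*v^{1-p}\sum_iQ_i^p$.

We may assume that $|\check r|\le1$, since truncation does not increase the risk on $\mathscr M_m$. Also $\|r^t\|\le e^{\lambda|t|^2/2}$ by (2.2). By Cauchy–Schwarz, the event $\Omega^c$ then contributes $O(\mathbb P(\Omega^c)^{1/2})=o(v^{1-p})$ to the Bayes risk. The contribution of $\Omega$ is at most the maximal risk over $\mathscr M_m$. This proves (3.2). $\square$

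**Proof of Theorem 2.1: upper bound.** Fix $\varepsilon>0$. We choose $K$ and $\beta$ first, then $\beta'$ and $\mathscr T$. None of them depends on $n$ or $m$. All remainder terms are uniform in $r\in\mathscr M_\infty$.

*Step 1: the error outside $W$.* Consider a block of order $k\le K$ with $b^*<\beta$ and $\max_lb_l\ge\beta'$. Each of its functions has one index $j\ge J'$, and all its other indices are below $J$. Its symmetrization is therefore of the form $A_j\psi$ with $\psi\in V$, and is annihilated by $I-\Pi_W$.

Apart from finitely many exceptions, all other blocks have $k>K$ or $b^*\ge\beta$. By Lemma 3.1,
$$\mathbb E\big\|(I-\Pi_W)(\tilde r^{(2)}-r)\big\|^2\le n_2^{p-1}\Big(\sum_{k>K}C^k\pi_k^p+2^{-c\beta}\sum_{k\ge1}C^k\pi_k^p\Big)+O(1/n).\tag{3.8}$$
Choose $K$ and $\beta$ so that the right side is at most $(\varepsilon+o(1))v^{1-p}$ for each fixed $\beta'$.

*Step 2: the shape of $\Pi_Wr$.* For $j\ge J'$, define $c_j\in V$ by $\langle c_j,\psi\rangle=\langle r,A_j\psi\rangle$ for all $\psi\in V$. By Lemma 4.1(ii), $\Pi_Wr=\sum_{j\ge J'}A_jc_j$. Consider the operator on $V$
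$$T(r)=\sum_{j\ge J'}a_j^2\,c_j\otimes c_j.$$
We claim that, if $\beta'$ is large enough, then for all $m$ and all $r\in\mathscr M_m$,
$$\operatorname{tr}T(r)\le\lambda L^2,\qquad\operatorname{tr}\big(T(r)^p\big)\le(\lambda L^2)^p(\kappa_m+\varepsilon).\tag{3.9}$$

Suppose first that $r=\sum_uw_u\Phi_{g_u}$ is a finite mixture. Put $z_u=(a_j(g_u)_j/L)_{j\ge J'}$. By Lemma 4.1(i),
$$T(r)=\lambda L^2M^*M,\qquad M=\sum_uw_u\,z_u\otimes\Pi_V\Phi_{g_u}.$$
Since $\|M\|_{S_2}\le1$, the first inequality in (3.9) holds.

Let $h_u$ be the Fejér mean of $g_u$ of the highest order for which the Fejér operator maps into $E_{J'}$. Then $|h_u|_s^2+L^2|z_u|^2\le|g_u|_s^2$, so $(w_u,h_u,z_u)_u$ is an $m$-system. Call its operator $M'$. The set $\mathscr G$ is compact in $\mathbb L^2(\mathbb X)$, so Fejér means converge uniformly on it. By (2.2), $\|\Phi_{h_u}-\Phi_{g_u}\|\le\delta$, where $\delta$ does not depend on $r$ and tends to $0$ as $\beta'\to\infty$. Thus $M$ differs from the restriction of $M'$ to $V$ by at most $\delta$ in operator norm, and
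$$\gamma_i(M)\le\gamma_i(M')+\delta.$$
Since $\gamma_i(M')\le1$ and $M$ has rank at most $\dim V$,
$$\|M\|_{S_{2p}}^{2p}\le\kappa_m+(\dim V)\sup_{0\le x\le1}\big((x+\delta)^{2p}-x^{2p}\big).$$
The space $V$ does not depend on $\beta'$, so (3.9) follows for finite mixtures.

The functions $\operatorname{tr}T$ and $\operatorname{tr}(T^p)$ are continuous and increasing on the nonnegative operators on $V$. Hence (3.9) holds for every finite partial sum of the series defining $T(r)$. In that form it passes to limits in $\mathbb L^2(P)$. Letting the number of terms grow proves (3.9) on $\mathscr M_\infty$.

Now take a finite $\delta'$-net of $\{T\ge0:\operatorname{tr}T\le\lambda L^2\}$ in operator norm. Add $2\delta'I$ to each of its elements, and call the resulting set $\mathscr T$. If $\delta'$ is small, then for each $r\in\mathscr M_m$ there is $T\in\mathscr T$ with
$$T\ge T(r),\qquad\operatorname{tr}(T^p)\le(\lambda L^2)^p(\kappa_m+2\varepsilon).\tag{3.10}$$

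*Step 3: the error inside $W$.* Let $\psi\in V$ be a unit vector and $j\ge J'$. Then $\|A_j\psi\|=1$, and $\|A_j\psi\|_\infty\le K\sqrt{2/\lambda}\,\|\psi\|_\infty\le C$ uniformly in $j$ and $\psi$. Conditionally on the first part of the sample, $\hat c_j(\psi)$ is unbiased for $\langle c_j,\psi\rangle$. By (3.1),
$$\operatorname{var}\hat c_j(\psi)\le\frac{\sigma^2+C\,\mathbb E\|\tilde r^{(1)}-r\|^2}{n_2}=(1+o(1))\,v.$$

Take $T$ as in (3.10), with eigenvalues $Q_i$ and eigenvectors $\psi_i$. Then
$$\sum_{j\ge J'}a_j^2\langle c_j,\psi_i\rangle^2=\langle T(r)\psi_i,\psi_i\rangle\le Q_i.$$
The bias–variance decomposition and Lemma 4.3 give
$$\begin{aligned}\mathbb E\|\Pi_W(\hat r_T-r)\|^2&\le\sum_i\Big[\frac{Q_i}{\Lambda(Q_i)^2}+(1+o(1))\,v\sum_{j\ge J'}\Big(1-\frac{a_j}{\Lambda(Q_i)}\Big)_+^2\Big]\\&=(1+o(1))\,C_*\,v^{1-p}\operatorname{tr}(T^p).\end{aligned}\tag{3.11}$$

*Step 4: aggregation.* Given the first two parts of the sample, $\hat r$ is unbiased for the projection of $r$ onto the span of the $\hat r_T$. Each of its coefficients has variance at most $(1+\sigma^2)/n_3$. Therefore
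$$\mathbb E\|\hat r-r\|^2\le\min_{T\in\mathscr T}\mathbb E\|\hat r_T-r\|^2+\frac{(1+\sigma^2)\,\#\mathscr T}{n_3}.$$
The last term is $o(v^{1-p})$. With (3.8), (3.10) and (3.11), we obtain
$$\limsup_{n\to\infty}v^{p-1}\sup_{r\in\mathscr M_m}\mathbb E\|\hat r-r\|^2\le C_*(\lambda L^2)^p(\kappa_m+2\varepsilon)+\varepsilon.$$
Since $\varepsilon$ is arbitrary, the theorem is proved. $\square$

**Proof of Theorem 2.2.** For an $m$-system, write $M=ZF$, where
$$F\psi=\big(\sqrt{w_u}\,\langle\Phi_{g_u},\psi\rangle\big)_u,\qquad Zx=\sum_u\sqrt{w_u}\,x_uz_u.$$
Then $\|Z\|_{S_2}\le1$. The operator $\Gamma=F^*F=\sum_uw_u\,\Phi_{g_u}\otimes\Phi_{g_u}$ has trace at most $1$ and rank at most $m$.

Horn's inequality [9] gives $\sum_i\gamma_i(ZF)^t\le\sum_i\gamma_i(Z)^t\gamma_i(F)^t$ for every $t>0$. Taking $t=2p$ and applying Hölder's inequality, we get
$$\|M\|_{S_{2p}}^{2p}\le\big(\operatorname{tr}\Gamma^q\big)^{1-p}.\tag{3.12}$$

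*Part (i).* If $q\ge1$ or $m=1$, the right side of (3.12) is at most $1$. The system with one member, $g=1$ and $|z|=1$, attains this value.

*Part (ii).* Here $q<1$, so $\operatorname{tr}\Gamma^q\le m^{1-q}$. By (3.12), $\kappa_m\le m^{1-2p}$, which is the stated bound.

Let $m=2$ and $x_\pm=(1\pm e^{-2\lambda})/2$. Rescaling $\Phi_{g_1}$ and $\Phi_{g_2}$ to unit vectors can only increase $\operatorname{tr}\Gamma^q$. By (2.2), their inner product then becomes
$$\exp\big(-\lambda\|g_1-g_2\|_2^2/2\big)\ge e^{-2\lambda}.$$
The two eigenvalues of the rescaled $\Gamma$ have sum $1$ and product at most $w_1w_2(1-e^{-4\lambda})\le x_+x_-$. The smaller one is thus at most $x_-$. Since $x^q+(1-x)^q$ increases on $[0,1/2]$, we get $\kappa_2\le(x_+^q+x_-^q)^{1-p}$.

For equality, take equal weights, $g=\pm1$ and $z=(y_+,\pm y_-)$, where $y_\pm^2=x_\pm^q/(x_+^q+x_-^q)$. We have $\Phi_{\pm1}=\mathbf 1_{\rm even}\pm\mathbf 1_{\rm odd}$, where the indicators refer to the parity of $X(\mathbb X)$ and have squared norms $x_+$ and $x_-$. The squared singular values of $M$ are therefore $y_\pm^2x_\pm$. As $p(1+q)=q$, their $p$th powers sum to $(x_+^q+x_-^q)^{1-p}$.

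*Part (iii), lower bound.* In this part, constants do not depend on $L$. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Divide $\mathbb X$ into $N=h^d$ equal cubes, and let $\chi_l$ be the rescaled copy of $\chi$ in cube $l$. For $\omega\in\{-1,1\}^N$, put $g_\omega=\sum_l\omega_l\chi_l$.

We have $|g_\omega|_s\le Ch^s$. For integer orders this follows by scaling, and for other orders by Hölder's inequality on the Fourier coefficients. For large $L$, we can therefore take $N$ of order $L^{2q}$ with $|g_\omega|_s^2\le L^2/2$ for all $\omega$.

For $S\subset\{1,\dots,N\}$, let $F_S$ be $\Phi_{\sum_l\chi_l}$ times the indicator that $S$ is the set of cubes containing an odd number of points. These functions are orthogonal. With $\omega_S=\prod_{l\in S}\omega_l$ and $x=\lambda\|\chi\|_2^2/N$,
$$\Phi_{g_\omega}=\sum_S\omega_SF_S,\qquad\|F_S\|^2=e^{-\lambda}(\sinh x)^{|S|}(\cosh x)^{N-|S|}.$$
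Take uniform weights and $z_\omega=(\omega_Sy_S)_S$, where $y_S^2$ is proportional to $\|F_S\|^{2q}$ and $\sum_Sy_S^2=1/2$. This is a $2^N$-system. By orthogonality of the characters $\omega_S$, the squared singular values of its operator are $y_S^2\|F_S\|^2$. Hence
$$\kappa_\infty\ge2^{-p}\Big(\sum_S\|F_S\|^{2q}\Big)^{1-p}\ge2^{-p}e^{-\lambda p}(1+x^q)^{N(1-p)}.$$
For large $L$, the logarithm of the right side has order $N^{1-q}$, that is, $L^{2q(1-q)}$.

*Part (iii), upper bound.* The normalized symmetrizations of tensor products of the $e_j$ form an orthonormal basis $(\Psi_{\mathbf n})$ of $\mathbb L^2(P)$. It is indexed by the finitely supported sequences $\mathbf n=(n_j)$ of multiplicities, and
$$\langle\Phi_g,\Psi_{\mathbf n}\rangle^2=e^{-\lambda}\prod_j\frac{(\lambda g_j^2)^{n_j}}{n_j!}.$$
Put $\Gamma_{\mathbf n}=\langle\Gamma\Psi_{\mathbf n},\Psi_{\mathbf n}\rangle$. For $t\ge2$, let $\theta_j=t(1+a_j^2/L^2)$. Since $\sum_j\theta_jg_j^2\le2t$ on $\mathscr G$,
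$$\sum_{\mathbf n}\Gamma_{\mathbf n}\prod_j\theta_j^{n_j}\le e^{2\lambda t}.$$
Concavity of $x\mapsto x^q$, followed by Hölder's inequality, gives
$$\operatorname{tr}\Gamma^q\le\sum_{\mathbf n}\Gamma_{\mathbf n}^q\le e^{2\lambda tq}\prod_j\big(1-\theta_j^{-q/(1-q)}\big)^{-(1-q)}.$$
By (2.1), $a_j^2$ has order $j^{1/q}$ for $j\ge2$. So, for $L\ge1$,
$$\sum_j\theta_j^{-q/(1-q)}\le C\,t^{-q/(1-q)}\sum_j\min\big\{1,(j/L^{2q})^{-1/(1-q)}\big\}\le C\,t^{-q/(1-q)}L^{2q}.$$
As $\theta_j\ge2$, it follows that $\ln\operatorname{tr}\Gamma^q\le C(t+t^{-q/(1-q)}L^{2q})$. Take $t=L^{2q(1-q)}$ and apply (3.12). $\square$

**Remark 3.2.** Replace $[-1,1]$ by $[0,1]$ in the definition of $\mathscr G$, and hence in (2.3). The proofs of Theorem 2.1, of $\kappa_1=1$ and of Theorem 2.2(i) still apply, because the modification leading to (3.3) also moves $g_u$ away from $0$.

For $s>d/2$, give weights $1-\delta$ and $\delta$ to $g=1$ and $g=0$, and take $z_1,z_2$ orthonormal. Then $1-\delta\le\gamma_1\le1$ and $\gamma_1\gamma_2=\delta(1-\delta)(e^{-\lambda}-e^{-2\lambda})^{1/2}$. Since $2p<1$, we get $\kappa_2\ge(1-\delta)^{2p}+c\,\delta^{2p}>1$ for small $\delta$.

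**Proof of Corollary 2.3.** We first turn (3.1) into an entropy bound, by the usual local packing argument (see [18]). Let $0<\varepsilon\le1$, and take $N$ elements of $\mathscr M_\infty$ that are $\varepsilon$-separated and lie in a ball of radius $2\varepsilon$. Consider the model H1–H2 with $\sigma=1$ and sample size $n_0=\lceil(8C_1/\varepsilon^2)^{1/(1-p)}\rceil$.

By (3.1) and Markov's inequality, the element nearest to $\tilde r$ is the true one with probability at least $1/2$. The pairwise Kullback divergences are at most $8n_0\varepsilon^2$. Fano's inequality gives
$$\ln N\le16n_0\varepsilon^2+2\ln2\le C\varepsilon^{-2q}.$$
Summing over dyadic scales shows that $\mathscr M_\infty$ contains an $\varepsilon$-net with at most $\exp(C\varepsilon^{-2q})$ elements. After discretizing $\alpha_0$ and $\alpha_1$, the same holds for the class in the corollary. Call the latter net $\mathscr N$; its elements are bounded by $2B$.

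Let $\check r$ be the least squares estimator over $\mathscr N$. Its risk is at most twice the smallest squared error in $\mathscr N$, plus $C(1+\ln\#\mathscr N)/n$. This is [8, Theorem 7.1], whose proof does not use the nature of the covariate space. The law of $X$ has density $e^{\lambda-\int\varphi}\,\Phi_{\varphi/\lambda}\le e^\lambda$ with respect to $P$. The risk is thus at most $2e^\lambda\varepsilon^2+C\varepsilon^{-2q}/n$, and we take $\varepsilon^2=n^{p-1}$. $\square$

**Proof of Lemma 3.1.** Put $\alpha=s/d$, so that $p(1+2\alpha)=1$. For a block $b$ of order $k$, put
$$n'=n\pi_k,\qquad t=N_b/(n')^p,\qquad y=\min(t,t^{-2\alpha})\le1.$$
We show that $\Delta=\tilde M_b-M_b$ satisfies
$$\mathbb E\|\Delta\|_{S_2}^2\le C^k(n')^{p-1}\,y^{1/2}\,2^{-2cb^*}.\tag{3.13}$$

Suppose first that $N_b\le n'$, and let $Z=\bar M_b-M_b$. By (2.5) and the characterization of the projection onto a convex set, $\|\Delta\|_{S_2}^2\le\operatorname{tr}(Z^\top\Delta)$. Also $\|\Delta\|_{S_1}\le2\tau_b$. Therefore
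$$\|\Delta\|_{S_2}^2\le\min\big\{4\tau_b^2,\ \|Z\|_{S_2}^2,\ 2\tau_b\,\gamma_1(Z)\big\}.$$
The second bound and Lemma 4.2 prove the assertion about a fixed block. Using all three bounds and Lemma 4.2, we get
$$\mathbb E\|\Delta\|_{S_2}^2\le C^k(n')^{p-1}\min\big\{t^{-2\alpha},\ t,\ t^{1/2-\alpha}(N_b')^{-1/4}\big\}.$$
Let $R=\max(2\alpha,1/(2\alpha))$ and $\eta=1/(2+2R)$. Then $t^{1/2-\alpha}\le\max(t,t^{-2\alpha})\le y^{-R}$. The last minimum is thus at most
$$y^{1-\eta}\big(y^{-R}(N_b')^{-1/4}\big)^\eta=y^{1/2}(N_b')^{-\eta/4},$$
and (2.4) gives (3.13).

Suppose now that $N_b>n'$. Then $t>N_b^{1-p}\ge1$, so $y=t^{-2\alpha}$ and $\|\Delta\|_{S_2}^2\le\tau_b^2=C_0^{2k}(n')^{p-1}y$. Moreover $y^{1/2}\le N_b^{-\alpha(1-p)}\le2^{-\alpha(1-p)b^*}$. So (3.13) holds in this case too.

To sum (3.13), fix the position of a largest coordinate of $b$, which can be done in $k$ ways. Fix also the other $k-1$ coordinates, whose sum is $b^*$. As the largest coordinate varies, $t$ runs through a geometric progression of ratio $2$, along which the sum of $y^{1/2}$ is bounded by a constant. The sum of $2^{-2cb^*}$ over the other coordinates, subject to $b^*\ge\beta$, is at most $2^{-c\beta}(1-2^{-c})^{-(k-1)}$. Finally, $\pi_k(n')^{p-1}=\pi_k^pn^{p-1}$. $\square$

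## 4. Auxiliary results

### 4.1. Adding one frequency

**Lemma 4.1.** *Let $g$, $\psi$ and $\psi'$ be bounded.*

(i) *For all $j$, $\langle\Phi_g,A_j\psi\rangle=\sqrt\lambda\,g_j\,\langle\Phi_g,\psi\rangle$.*

(ii) *If $\psi,\psi'\in\mathscr H_J$ and $j,j'\ge J$, then $\langle A_j\psi,A_{j'}\psi'\rangle=\mathbf 1_{\{j=j'\}}\langle\psi,\psi'\rangle$.*

*Proof.* Mecke's formula [11, Theorem 4.1] states that $\mathbb E\sum_{x\in X}H(x,X-\delta_x)=\lambda\int\mathbb EH(x,X)\,\mathrm dx$. Hence, for $F\in\mathbb L^2(P)$,
$$\langle F,A_j\psi\rangle=\sqrt\lambda\int e_j(x)\,\mathbb E\big[F(X+\delta_x)\psi(X)\big]\,\mathrm dx.$$
Part (i) follows from $\Phi_g(X+\delta_x)=g(x)\Phi_g(X)$. For (ii), note that
$$\sqrt\lambda\,A_{j'}\psi'(X+\delta_x)=e_{j'}(x)\psi'(X)+\sum_{y\in X}e_{j'}(y)\,\psi'(X-\delta_y+\delta_x).$$
As a function of $x$, the last sum belongs to $E_J$, so it is orthogonal to $e_j$. $\square$

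### 4.2. The noise in a block

**Lemma 4.2.** *Assume H1, H2 and $|r|\le1$, and put $B=1+2\sigma$. Let $b$ be a block of order $k$ with $N_b\le n'=n\pi_k$. Then $Z=\bar M_b-M_b$ satisfies*
$$\mathbb E\|Z\|_{S_2}^2\le\frac{B^2N_b}{n'},\qquad\mathbb E\,\gamma_1(Z)^4\le19\cdot2^k\,\frac{B^4N_b^2}{N_b'\,(n')^2}.$$

*Proof.* We drop the index $b$. The matrix $Z$ is the average of $n$ independent copies $H_1,\dots,H_n$ of $H=G-\mathbb EG$, where
$$G=\pi_k^{-1}\,Y\,\mathbf 1_{\{X(\mathbb X)=k\}}\,\xi\zeta^\top.$$
Given $X(\mathbb X)=k$, the listed points are independent and uniform. The vectors $\xi$ and $\zeta$ are then independent, of dimensions $N/N'$ and $N'$, with identity second moment matrices. Also $|\xi|^2|\zeta|^2\le2^kN$ and $\mathbb E(Y^4|X)\le B^4$. It follows that
$$\mathbb EHH^\top\le\frac{B^2N'}{\pi_k}I,\qquad\mathbb EH^\top H\le\frac{B^2N}{\pi_kN'}I,\qquad\mathbb E\|H\|_{S_2}^4\le16\,\mathbb E\|G\|_{S_2}^4\le\frac{16\cdot2^kB^4N^2}{\pi_k^3}.$$
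Taking a trace gives the first assertion.

For the second, expand $\mathbb E\operatorname{tr}(ZZ^\top ZZ^\top)$. A term can be nonzero only if its four sample indices are all equal or form two pairs. Two of the three pairings contribute $\operatorname{tr}[(\mathbb EHH^\top)^2]$ and $\operatorname{tr}[(\mathbb EH^\top H)^2]$. The third contributes
$$\mathbb E\operatorname{tr}\big[(H_1H_2^\top)^2\big]\le\mathbb E\|H_1H_2^\top\|_{S_2}^2=\operatorname{tr}\big[(\mathbb EH^\top H)^2\big].$$
Since $(N')^2\le N$, each of the three is at most $B^4N^2/(\pi_k^2N')$. Therefore
$$\mathbb E\,\gamma_1(Z)^4\le\mathbb E\|Z\|_{S_4}^4\le\frac{3B^4N^2}{N'(n')^2}+\frac{16\cdot2^kB^4N^2}{(n')^3},$$
and we conclude with $N'\le n'$. $\square$

### 4.3. Pinsker's sums

The following computation is classical [16].

**Lemma 4.3.** *Fix $Q>0$ and $j_0\ge1$, and let $\Lambda=\Lambda(Q)$. With all sums over $j\ge j_0$, as $n\to\infty$,*
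$$v\sum_ja_j(\Lambda-a_j)_+\to Q,$$
$$v\sum_j\Big(1-\frac{a_j}\Lambda\Big)_+\ \sim\ \frac Q{\Lambda^2}+v\sum_j\Big(1-\frac{a_j}\Lambda\Big)_+^2\ \sim\ C_*Q^pv^{1-p}.$$

*Proof.* By (2.1), for every continuous $f$ on $[0,1]$,
$$\frac1{c_d\Lambda^{2q}}\sum_{j\ge j_0:\,a_j\le\Lambda}f(a_j/\Lambda)\to\int_0^1f(x)\,2q\,x^{2q-1}\,\mathrm dx.$$
For $f(x)=x(1-x)$, $1-x$ and $(1-x)^2$, the limits are respectively
$$\frac p{2q+1},\qquad\frac1{2q+1},\qquad\frac{1-p}{2q+1}.$$
It remains to substitute the two identities that follow from the definition of $\Lambda$:
$$\frac{p\,c_d\,v\,\Lambda^{2q+2}}{2q+1}=Q,\qquad\frac{c_d\,v\,\Lambda^{2q}}{2q+1}=C_*Q^pv^{1-p}.\qquad\square$$
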